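# On hypoelliptic noise and the continuity of value functions for stochastic discontinuous control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study controlled diffusions with bounded Lipschitz coefficients and bounded Borel costs through the linear programming approach. Suppose that the noise dominates a control-independent family of smooth vector fields which, together with their first brackets, span the space uniformly. We prove that the sets of constraints are then Hölder continuous in total variation with respect to the initial data, whatever the remaining controlled drift and volatility. The linearized value function is therefore Hölder continuous before the terminal time. For Lipschitz running costs, it equals the classical value and solves the Hamilton-Jacobi-Bellman equation. The result does not extend to Hörmander's condition in general. With brackets of length seven and an uncontrolled Lipschitz volatility, the largest probability of ending in an open set can be discontinuous.

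**Keywords:** occupational measures; stochastic control; Hörmander's condition; strong Feller property.

**AMS MSC 2020:** 93E20; 49L25; 35H10; 60H10.

## 1 Introduction

A stochastic control problem becomes a linear program when each control is replaced by the occupational measures that it generates (see [6], [11] and references therein). Goreac and Serea applied this method in [11], [12] to degenerate diffusions with discontinuous costs. They identified the set of constraints with the closed convex hull of the occupational measures, and proved a dynamic programming principle that is linear for Lipschitz costs. They left for further study the equation that should characterize the value function when the costs are discontinuous. The difficulty is that no regularity of this function is available beforehand. Weak and measurable versions of the dynamic programming principle (cf. [4], [7]) avoid this difficulty, but they do not say when the noise removes the discontinuities.

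Without control, Hörmander's bracket condition is sufficient (cf. [15], [14]). With control, uniform nondegeneracy is sufficient, by the Krylov-Safonov estimate [18]. Between these cases, there are Schauder and $L^p$ estimates for linear operators built on Hörmander vector fields [5], Harnack inequalities in the Heisenberg group when the ellipticity ratio is close to one [1], and estimates for fully nonlinear equations under additional conditions [9], [10]. These works treat operators whose second order part is comparable, from both sides, with a sum of squares. For first order equations, Hölder estimates under a controllability assumption are obtained in [13].

This paper asks whether a hypoelliptic component of the noise regularizes every control problem with bounded Lipschitz coefficients. Only a lower bound on $\sigma\sigma^*$ is assumed. The controller may add drift and diffusion in any direction, and may change the rank of $\sigma$. The answer is positive if the first brackets of a control-independent family of vector fields span the space uniformly. We know of no earlier continuity result for Borel costs under such a one-sided degenerate assumption. The answer is negative for brackets of length seven. We do not decide the lengths three to six.

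The positive result rests on a coupling by change of measure, in the tradition of [17] and [2] (see [3] for couplings of hypoelliptic diffusions). To move in the direction of a bracket, a trajectory must run through a fast loop, and the corresponding Girsanov density is far from one. We place the loop in one of many time slots, chosen at random. The averaged density is then close to one. This second moment argument is borrowed from the theory of signal detection (cf. [16]).

Section 2.1 recalls the linear formulation, and section 2.2 gives our assumption on the noise. The coupling is built in section 3.1. It yields the estimates in total variation of section 3.2, and their consequences for Borel costs in section 3.3. The counterexample occupies section 4.

## 2 Linear formulations and the assumption on the noise

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ be a stochastic basis satisfying the usual conditions and carrying a $d$-dimensional Brownian motion $W$. Fix $T>0$ and a compact metric space $U$, and write $\mathcal U$ for the set of progressively measurable $U$-valued processes. For $u\in\mathcal U$, the process $X=X^{t,x,u}$ solves

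$$dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s,\qquad X_t=x\in\mathbb R^N. \tag{2.1}$$

As in [12], we assume that

$$\begin{cases} b \text{ and } \sigma \text{ are bounded and uniformly continuous,}\\ \text{they are Lipschitz in } x \text{ and Hölder in } t, \text{ uniformly in the other variables.}\end{cases} \tag{2.2}$$

### 2.1 The linearized problem

For $t<t'$, the occupational couple of $u$ is $\gamma=(\gamma^1,\gamma^2)$, where $\gamma^1$ is the average over $s\in[t,t']$ of the laws of $(s,X_s,u_s)$, and $\gamma^2$ is the law of $X_{t'}$. These couples form a set $\Gamma(t,t',x)$. The set of constraints $\Theta(t,t',x)$ consists of all couples of probability measures on $[t,t']\times\mathbb R^N\times U$ and $\mathbb R^N$ such that

$$\int\phi(t',\cdot)\,d\gamma^2=\phi(t,x)+(t'-t)\int\mathcal L^u\phi\,d\gamma^1\quad\text{for all }\phi\in C_b^{1,2}, \tag{2.3}$$

where $\mathcal L^u\phi=\partial_t\phi+\langle b,\nabla\phi\rangle+\frac12\mathrm{Tr}(\sigma\sigma^*\nabla^2\phi)$. By Itô's formula, $\Theta$ contains the occupational couples of the controls defined on any stochastic basis.

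For bounded Borel costs $f(t,x,u)$ and $g(x)$, we put

$$J_{f,g}(\gamma)=(T-t)\int f\,d\gamma^1+\int g\,d\gamma^2,$$

$$V_{f,g}(t,x)=\inf_{\Gamma(t,T,x)}J_{f,g},\qquad \Lambda_{f,g}(t,x)=\inf_{\Theta(t,T,x)}J_{f,g}.$$

We omit the indices when the costs are fixed. The Hamilton-Jacobi-Bellman equation is

$$\sup_{u\in U}\{-\mathcal L^uv-f\}=0\quad\text{on }(0,T)\times\mathbb R^N. \tag{2.4}$$

We use the following known facts.

**Theorem 2.1** (see [12], corollary 2.2, remark 2.3 and theorems 2.4 and 3.8). *Assume (2.2).*

1. *The set $\Theta(t,t',x)$ is narrowly compact and is the closed convex hull of $\Gamma(t,t',x)$.*
2. *If $f$ and $g$ are bounded and Lipschitz, then, for $t<t'<T$,*
$$\Lambda(t,x)=\inf_{\gamma\in\Theta(t,t',x)}\Big((t'-t)\int f\,d\gamma^1+\int\Lambda(t',\cdot)\,d\gamma^2\Big). \tag{2.5}$$
3. *Let $f$ be bounded and Lipschitz. If $g$ is bounded and l.s.c., then $\Lambda$ is the smallest bounded l.s.c. viscosity supersolution of (2.4) with terminal data $g$. If $g$ is bounded and u.s.c., then $\Lambda$ is a viscosity subsolution.*

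By assertion 1, bounded continuous costs have the same infimum over $\Gamma$ and over $\Theta$, on every stochastic basis. For bounded Lipschitz costs, the usual estimates for (2.1) then show that $\Lambda=V$ is continuous up to time $T$ and is Lipschitz in $x$, uniformly in $t$.

### 2.2 The assumption on the noise

We say that **(H)** holds if there are a bounded Lipschitz map $A:\mathbb R^N\to\mathbb R^{N\times m}$ and a constant $K$ with the following properties.

**(H1)** $A(x)A(x)^*\le\sigma\sigma^*(t,x,u)$ for all $(t,x,u)$.

**(H2)** If $|x-y|\le1$, there is $c\in L^2(0,1;\mathbb R^m)$, with $\|c\|_{L^2}\le K|x-y|^{1/2}$, such that $\dot\xi=A(\xi)c$ leads from $\xi(0)=x$ to $\xi(1)=y$.

Assumption (H2) is the ball condition of Fefferman and Phong [8] with exponent $1/2$.

**Remark 2.2.** Suppose that the columns $A_i$ of $A$ are smooth, with bounded derivatives, and that the vectors $A_i$, $[A_i,A_j]$ span $\mathbb R^N$ uniformly. Then (H2) holds (cf. [19]).

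Indeed, write $y-x$ as a combination of these vectors at $x$, with coefficients $O(|x-y|)$. A commutator loop of side $\sqrt r$ produces the displacement $\pm r[A_i,A_j]+O(r^{3/2})$. Hence a path of length $O(|x-y|^{1/2})$ ends at distance $O(|x-y|^{3/2})$ from $y$. For small $|x-y|$, one iterates and runs the resulting path at constant speed. Larger distances are subdivided.

For example, (H) holds in $\mathbb R^3$ as soon as $\partial_3$ and $\cos x_3\,\partial_1+\sin x_3\,\partial_2$ are two of the columns of $\sigma$. The drift and the other columns can be any controlled coefficients satisfying (2.2).

The next example shows why $A$ must not depend on the control.

**Example 2.3.** Take $x=(z,w,y)\in\mathbb R\times\mathbb C\times\mathbb C$, let $U$ be the unit circle, and consider
$$dz=dW^0,\qquad dw=dZ,\qquad dy=(e^{iz}-u)\,dZ,$$
where $Z$ is a complex Brownian motion. For each fixed $u$, the columns of $\sigma$ and their first brackets span the space, uniformly in $(x,u)$.

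The control $u=e^{iz}$ keeps $y$ constant. On the other hand, $\log(|y|^2+\delta^2)$ is a submartingale under every control. If $y$ starts from $y_0\ne0$, it follows that $\mathbb P(|y_T|<\delta)\le C(y_0)/\log(1/\delta)$ for small $\delta$. This bound passes to $\Theta$ by theorem 2.1. For $f=0$ and $g=-1_{\{y=0\}}$, we get $V(t,\cdot)=\Lambda(t,\cdot)=g$ for every $t$.

## 3 Continuity of the sets of constraints in total variation

Throughout this section we assume (2.2) and (H). The constants depend only on $T$, $K$, the bounds of $b,\sigma,A$ and their Lipschitz constants in $x$.

### 3.1 A coupling with a hidden loop

**Proposition 3.1.** *There exist $h_0\in(0,1/2]$ and $C>0$ with the following property. Let $\varphi$ be bounded and continuous, with a concave nondecreasing modulus of continuity $\omega$. For $0<h\le\min(h_0,T-t)$, $x,y\in\mathbb R^N$ and $u\in\mathcal U$,*
$$\inf_{\gamma\in\Theta(t,t+h,y)}\int\varphi\,d\gamma^2\le\mathbb E\big[\varphi(X^{t,x,u}_{t+h})\big]+C\|\varphi\|_\infty\sqrt{\frac{|x-y|}{h}}+\omega\Big(\frac{|x-y|}{8}\Big). \tag{3.1}$$

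*Proof.* Write $X=X^{t,x,u}$ and $\varepsilon=|x-y|$. We may assume $0<\varepsilon\le h$, since the other cases are trivial for $C\ge2$. The number $h_0$ is fixed in step 2. Put
$$\tau=h_0\varepsilon,\qquad n=\lfloor h/\tau\rfloor\ge h/\varepsilon,\qquad I_i=[t+(i-1)\tau,\,t+i\tau],\quad 1\le i\le n.$$

*Step 1. A loop in the slot $I_i$.* Divide $\mathbb R^N$ into countably many Borel cells of diameter at most $\sqrt\tau$. In each cell, choose a point $p$ and a control, given by (H2), that leads from $p$ to $p+y-x$.

Fix $i$. Take the point $p$ of the cell that contains $X$ at the beginning of $I_i$, and rescale its control to $I_i$. We obtain a progressively measurable process $c$, vanishing outside $I_i$, and a curve $\xi$ with $\dot\xi=A(\xi)c$. This curve equals $p$ before $I_i$ and $p+y-x$ after $I_i$. Moreover,
$$\int|c|\,ds\le K\sqrt\varepsilon,\qquad \int|c|^2ds\le K^2/h_0,\qquad |\xi-p|\le C\sqrt\varepsilon. \tag{3.2}$$

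Let $\beta_s=\sigma^+(s,X_s,u_s)A(X_s)c_s$, where $\sigma^+$ is the Moore-Penrose inverse. By (H1), we have $\sigma\beta=A(X)c$ and $|\beta|\le|c|$. Define
$$L_i=\exp\Big(\int_{I_i}\langle\beta,dW\rangle-\frac12\int_{I_i}|\beta|^2ds\Big),\qquad \mathbb Q^i=L_i\,\mathbb P.$$
By Girsanov's theorem, $W^i=W-\int\beta\,ds$ is a Brownian motion under $\mathbb Q^i$, and
$$dX=b(s,X,u)\,ds+\sigma(s,X,u)\,dW^i+A(X)c\,ds.$$

Let $Y=Y^i$ solve (2.1) from $(t,y)$, with the same control $u$ and driven by $W^i$. Its occupational couple under $\mathbb Q^i$ belongs to $\Theta(t,t+h,y)$.

*Step 2. The loop brings the two processes closer.* All moments in this step are taken under $\mathbb Q^i$, and the constants do not depend on $h_0$. On $I_i$,
$$d(X-\xi)=b\,ds+\sigma\,dW^i+(A(X)-A(\xi))c\,ds,$$
and $|X-\xi|\le\sqrt\tau$ at the beginning of the slot. Gronwall's lemma, Doob's inequality and (3.2) give $\mathbb E^i\sup_{I_i}|X-\xi|^2\le C\tau$. Therefore
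$$\mathbb E^i\Big(\int|A(X)-A(\xi)|\,|c|\,ds\Big)^2\le C\tau\varepsilon. \tag{3.3}$$

Put $Z=Y-X-(y-x)+(\xi-p)$. Then $Z_t=0$, $Z_{t+h}=Y_{t+h}-X_{t+h}$, and
$$dZ=\big(b(s,Y,u)-b(s,X,u)\big)ds+\big(\sigma(s,Y,u)-\sigma(s,X,u)\big)dW^i+\big(A(\xi)-A(X)\big)c\,ds.$$
We also have $|Y-X|\le|Z|+\varepsilon+C\sqrt\varepsilon\,1_{I_i}$. Together with (3.3), this yields
$$\mathbb E^i|Z_s|^2\le C(h\varepsilon^2+\tau\varepsilon)+C\int_t^s\mathbb E^i|Z_r|^2dr.$$
Hence $\mathbb E^i|Z_{t+h}|^2\le Ch_0\varepsilon^2$. We fix $h_0$ so that the right-hand side is at most $(\varepsilon/8)^2$. By Jensen's inequality, the left-hand side of (3.1) is then at most
$$\mathbb E^i[\varphi(Y_{t+h})]\le\mathbb E[L_i\varphi(X_{t+h})]+\omega(\varepsilon/8). \tag{3.4}$$

*Step 3. Averaging over the slots.* The variable $L_i$ is measurable at the end of $I_i$ and has conditional mean one at the beginning of $I_i$. Thus the variables $L_i-1$ are orthogonal in $L^2(\mathbb P)$. By (3.2), $\mathbb E[L_i^2]\le e^{K^2/h_0}$. It follows that
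$$\mathbb E\Big|\frac1n\sum_{i=1}^nL_i-1\Big|\le\Big(\frac{e^{K^2/h_0}}{n}\Big)^{1/2}\le C\sqrt{\frac\varepsilon h}.$$
The random variable $\varphi(X_{t+h})$ does not depend on $i$, so averaging (3.4) over $i$ gives (3.1). $\square$

### 3.2 The main estimate

We write $\|\cdot\|$ for the total variation norm, and regard the first components of the couples as measures on $[0,T]\times\mathbb R^N\times U$.

**Theorem 3.2.** *Assume (2.2) and (H). Let $0<h\le1$, $0\le t,t'\le T-h$ and $x,x'\in\mathbb R^N$, and put $\delta=|x-x'|+|t-t'|^{1/2}$. For every $\gamma\in\Theta(t,T,x)$, there exist $\eta,\bar\eta\in\Theta(t',T,x')$ such that*
$$\|\gamma^2-\eta^2\|\le C\sqrt{\delta/h}, \tag{3.5}$$
$$\|(T-t)\gamma^1-(T-t')\bar\eta^1\|+\|\gamma^2-\bar\eta^2\|\le C\big(h+\sqrt{\delta/h}\big). \tag{3.6}$$

*Proof.* We begin with Lipschitz costs such that $|f|,|g|\le1$. Let $\omega_t$ be the least concave nondecreasing modulus of continuity of $\Lambda(t,\cdot)$.

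Apply (2.5) at two points, use theorem 2.1 to return to $\Gamma$ at one of them, and apply proposition 3.1 to $\varphi=\Lambda(t+k,\cdot)$. For $0<k\le h_0$ with $t+k<T$, we obtain
$$\omega_t(\varepsilon)\le2k\|f\|_\infty+C\sqrt{\varepsilon/k}+\omega_{t+k}(\varepsilon/8),\qquad\varepsilon>0. \tag{3.7}$$
Here we have used that the right-hand side is concave and nondecreasing in $\varepsilon$.

We iterate (3.7) with the steps $k_j=2^{-j-1}h_0h$ and the distances $\varepsilon_j=8^{-j}\varepsilon$, for $j\ge0$. The terms $\sqrt{\varepsilon_j/k_j}$ form a geometric series. The remainder tends to zero because $\Lambda$ is uniformly Lipschitz in $x$. Thus
$$\omega_t(\varepsilon)\le h\|f\|_\infty+C\sqrt{\varepsilon/h},\qquad t\le T-h.$$

For $t<t'$, (2.5) also gives
$$|\Lambda(t,x)-\Lambda(t',x)|\le(t'-t)\|f\|_\infty+\omega_{t'}\big(C\sqrt{t'-t}\big).$$
Consequently,
$$|\Lambda_{f,g}(t,x)-\Lambda_{f,g}(t',x')|\le C\big(h\|f\|_\infty+\sqrt{\delta/h}\big), \tag{3.8}$$
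with a constant that does not depend on the Lipschitz constants of $f$ and $g$.

Let $\mathcal B$ be the convex set of Lipschitz pairs with $|f|,|g|\le1$. The set $\Theta(t',T,x')$ is compact and convex, so the minimax theorem [20] gives
$$\min_{\bar\eta}\ \sup_{\mathcal B}\big(J_{f,g}(\bar\eta)-J_{f,g}(\gamma)\big)=\sup_{\mathcal B}\big(\Lambda_{f,g}(t',x')-J_{f,g}(\gamma)\big).$$
The inner supremum on the left is the left-hand side of (3.6). Since $J_{f,g}(\gamma)\ge\Lambda_{f,g}(t,x)$, the right-hand side is bounded by (3.8). This proves (3.6). The same argument, restricted to pairs with $f=0$, proves (3.5). $\square$

### 3.3 Borel costs

**Theorem 3.3.** *Assume (2.2) and (H), and let $f$ and $g$ be bounded and Borel.*

1. *For every $T'<T$, the function $\Lambda$ is Hölder continuous on $[0,T']\times\mathbb R^N$, with exponents $1/6$ in $t$ and $1/3$ in $x$. If $f=0$, one can take the exponents $1/4$ and $1/2$.*
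2. *The linear dynamic programming principle (2.5) holds.*
3. *If $f$ is also Lipschitz, then $V=\Lambda$, and this function is a continuous viscosity solution of (2.4). On $(0,T)\times\mathbb R^N$, it is the pointwise infimum of the bounded continuous viscosity solutions $v$ such that*
$$\liminf_{(s,y)\to(T,x)}v(s,y)\ge g(x)\quad\text{for all }x. \tag{3.9}$$

**Remark 3.4.** The equality $V=\Lambda$ requires no convexity of the dynamics and holds on any stochastic basis. Without (H), it can fail for l.s.c. costs (cf. remark 2.5 in [12]). Principles such as (2.5) are also accessible by measurable selection (cf. [7]). Here the principle follows from continuity.

*Proof.* 1. Use (3.6) with $h=\min(\delta^{1/3},T-T',1)$. If $f=0$, use (3.5) with $h=\min(T-T',1)$.

2. Suppose first that $f$ and $g$ are l.s.c., and approximate them from below by an increasing sequence of bounded Lipschitz pairs. On a compact set, the minimum commutes with increasing limits of continuous functions. Hence the values increase to $\Lambda$, and (2.5) passes to the limit.

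In general, let $\mathcal M$ be the family of bounded l.s.c. pairs $(f',g')\ge(f,g)$. By the regularity of Borel measures,
$$\Lambda_{f,g}=\inf_{\mathcal M}\Lambda_{f',g'}. \tag{3.10}$$
The family $\mathcal M$ is stable under finite minima, and the functions $\Lambda_{f',g'}(t',\cdot)$ are continuous. By Lindelöf's property, they decrease to $\Lambda_{f,g}(t',\cdot)$ along some decreasing sequence in $\mathcal M$. For a fixed $\gamma\in\Theta(t,t',x)$, this sequence can also be chosen so that $\int f'd\gamma^1\to\int f\,d\gamma^1$. It remains to take the infimum over $\mathcal M$ in (2.5) and to exchange the two infima.

3. Let $t'<T$. By assertion 2, $\Lambda$ is the value on $[0,t']$ of the problem with the bounded continuous terminal cost $\Lambda(t',\cdot)$. It is therefore a viscosity solution, by theorem 2.1.

If $g$ is l.s.c., comparison with the values of its Lipschitz minorants shows that $\Lambda$ satisfies (3.9). Conversely, let $v$ be a bounded continuous solution satisfying (3.9), and let $g'$ be the left-hand side of (3.9). Theorem 2.1 gives $v\ge\Lambda_{f,g'}\ge\Lambda_{f,g}$. Together with (3.10), in which we may keep $f'=f$, this proves the last statement.

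It remains to prove $V\le\Lambda$. By (3.10), we may assume that $g$ is l.s.c. Fix $\varepsilon>0$ and times $t=t_0<t_1<\dots$ increasing to $T$.

Apply assertion 2, and theorem 2.1 on the filtration generated by the increments of $W$ after $t_n$. For each $y$, we find a control, depending only on these increments, such that
$$\mathbb E\Big[\int_{t_n}^{t_{n+1}}f\,ds+\Lambda(t_{n+1},X^{t_n,y,u}_{t_{n+1}})\Big]<\Lambda(t_n,y)+2^{-n-1}\varepsilon.$$
For a fixed control, both sides are continuous in $y$. Hence countably many controls suffice, each being used on one cell of a Borel partition. Concatenating them gives $u\in\mathcal U$ with
$$\mathbb E\Big[\int_t^{t_n}f\,ds+\Lambda(t_n,X^{t,x,u}_{t_n})\Big]\le\Lambda(t,x)+\varepsilon\quad\text{for all }n.$$
Fatou's lemma and (3.9) yield $V(t,x)\le\Lambda(t,x)+\varepsilon$. $\square$

## 4 A discontinuous value function under Hörmander's condition

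**Theorem 4.1.** *Let $T=1$, $N=170$ and $f=0$. There exist time-independent coefficients satisfying (2.2) and an open set $G\subset\mathbb R^N$ with the following properties.*

1. *The volatility $\sigma$ does not depend on the control, and the drift $b$ is affine in the control.*
2. *Some columns of $\sigma$ are smooth, with bounded derivatives, and their brackets of length at most seven span $\mathbb R^N$ uniformly.*
3. *For $g=-1_G$, one has $V(0,0)\ge\Lambda(0,0)\ge-1/4$, while $\Lambda(0,x_n)\le V(0,x_n)\le-1/2$ along a sequence $x_n\to0$.*

The construction uses a phase with values in a torus of dimension twelve. The controller can keep this phase almost constant. Any attempt to move it creates an almost isotropic noise, for which a small ball is hard to hit. We first build this mechanism at one scale, and then place a sequence of scales in disjoint regions. Below, $C$ denotes constants that do not depend on the scale.

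### 4.1 The construction at one scale

Let $E$ be the space of trigonometric polynomials of degree at most three with values in $\mathbb R^{12}$, equipped with a Euclidean norm. It has dimension $84$. We identify $\mathbb R^{12}$ with the constant polynomials. Put $\kappa_z(\zeta)=(1-\cos(\zeta-z))^3$, and consider on $\mathbb R\times E$ the noise
$$dz=dW^0,\qquad dP=\kappa_z\,dB, \tag{4.1}$$
where $W^0$ and $B$ are independent Brownian motions of dimensions $1$ and $12$.

Taking $j$ brackets with $\partial_z$ replaces $\kappa_z$ by $\partial_z^j\kappa_z$, which vanishes at $\zeta=z$ to order exactly $6-j$. For $j=0,\dots,6$, these functions form a basis of the scalar trigonometric polynomials of degree at most three. Thus brackets of length at most seven span $\mathbb R\times E$, uniformly by periodicity.

For small $\rho>0$ and $l\in\mathbb Z$, we set
$$\lambda=\rho^{11/2},\quad\varepsilon=\rho^{1/4},\quad\bar z=z/\rho,\quad P_l=P(l\rho)/\lambda,\quad D_l=P_{l+1}-P_l.$$
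Let $[v]$ be the distance from $v\in\mathbb R^{12}$ to $\mathbb Z^{12}$. We fix the following smooth functions.

- An even probability density $\psi$ supported in $[-0.1,0.1]$. We put $\Psi(r)=\int(r-r')_+\psi(r')\,dr'$. Then $\Psi''=\psi$, $0\le\Psi'\le1$, and $\Psi(r)=r_+$ for $|r|\ge0.1$.
- A $\mathbb Z^{12}$-periodic map $e:\mathbb R^{12}\to\mathbb R^{12}$ with $e(v)=v$ for $|v|\le1/4$.
- Three cutoff functions with values in $[0,1]$, as follows.

| | equals $1$ on | vanishes outside |
|---|---|---|
| $\chi_1$ | $[-0.15,1.15]$ | $[-0.2,1.2]$ |
| $\chi_2$ | $[-0.2,1.2]$ | $[-0.3,1.3]$ |
| $\chi_3$ | $[0.35,0.65]$ | $[0.3,0.7]$ |

The polynomial $p_l(\zeta)=\cos(\rho/2)-\cos(\zeta-(l+\frac12)\rho)$ vanishes at $l\rho$ and $(l+1)\rho$. At $(l-1)\rho$ and $(l+2)\rho$, it equals $(1+o(1))\rho^2$. For $u\in[-1,1]^{12}$, we define
$$b^\rho(z,P,u)=-\frac{\lambda}{2\rho^2}\sum_l\psi(\bar z-l)\,e(D_l-D_{l-1})+\rho\sum_l\chi_3(\bar z-l)\,p_l\,u\ \in E,$$
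$$\alpha^\rho(z,P)=\frac{5\lambda}{\rho}\sum_l\chi_2(\bar z-l)\,[D_l]\ \in\mathbb R_+.$$

Each sum has at most two nonzero terms. The linear maps $P\mapsto\lambda D_l/\rho$ and $P\mapsto\lambda(D_l-D_{l-1})/\rho^2$ have norms at most $C$. Hence $b^\rho$ and $\alpha^\rho$ are bounded by $C\rho$ and are $C$-Lipschitz in $(z,P)$. They do not change when a constant is added to $P$.

We consider the system
$$dz=dW^0,\qquad dP=\kappa_z\,dB+a\,dB'+b^\rho(z,P,u)\,dt, \tag{4.2}$$
where $B'$ is another independent $12$-dimensional Brownian motion and $a$ is a bounded scalar coefficient.

Let $O$ be the open set on which $[D_l]<1/8$ for every $l$ with $\bar z-l\in[-0.1,1.1]$. On $O$, choose an integer $n$ such that $r=\bar z-n\in(-0.9,0.9)$, and define the phase
$$\vartheta=P_n+\Psi(r)e(D_n)-\Psi(-r)e(D_{n-1})\pmod{\mathbb Z^{12}}. \tag{4.3}$$

**Lemma 4.2.** *The phase is well defined and smooth on $O$. As long as a solution of (4.2) stays in $O$,*
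$$d\vartheta=m\,dW^0+\nu\,dB+\frac a\lambda\,dB', \tag{4.4}$$
*where the functions $m\in\mathbb R^{12}$ and $\nu\in\mathbb R$ satisfy $|m|\le\alpha^\rho/(5\lambda)$ and $|\nu|\le C\rho^{1/2}$.*

*Proof.* If both $n$ and $n+1$ can be used in (4.3), the two values are $P_n+re(D_n)$ and $P_{n+1}-(1-r)e(D_n)$. They differ by $D_n-e(D_n)\in\mathbb Z^{12}$.

The phase is locally affine in $P$, and
$$\partial_{\bar z}\vartheta=\Psi'(r)e(D_n)+\Psi'(-r)e(D_{n-1}),\qquad\partial^2_{\bar z}\vartheta=\psi(r)\,e(D_n-D_{n-1}).$$
Adding a constant $c$ to $P$ adds $c/\lambda$ to $\vartheta$. The first sum in $b^\rho$ therefore cancels the Itô correction.

The control acts only when $\bar z-l\in[0.3,0.7]$ for some $l$. There, $\vartheta$ depends on $P$ only through $P_l$ and $P_{l+1}$, which $p_l$ does not change. This proves (4.4), with $m=\rho^{-1}\partial_{\bar z}\vartheta$, and the bound on $m$ follows from the definition of $\alpha^\rho$. The bound on $\nu$ follows from $|\kappa_z(\zeta)|\le|\zeta-z|^6$. $\square$

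**Lemma 4.3.** *Let $a=0$ or $a=\alpha^\rho(z,P)$, and start (4.2) from $(0,0)$. There is a control such that, with probability tending to one as $\rho\to0$, the following holds at all times in $[0,1]$:*
$$[D_l]\le\rho^{11/8}\ \text{ whenever }\ \bar z-l\in[-0.3,1.3],\qquad\text{and}\qquad[\vartheta]\le\varepsilon. \tag{4.5}$$

*Proof.* The martingales
$$M^l=\lambda^{-1}\int\kappa_z(l\rho)\,1_{\{|\bar z-l|\le4\}}\,dB$$
have volatility at most $C\rho^{1/2}$. The following events, in which all times belong to $[0,1]$, have probability tending to one.

(a) $|z|\le1/\rho$, and $\bar z$ varies by at most $0.05$ on each time interval of length $\rho^{5/2}$.

(b) $\bar z$ never stays in an interval of length $3$ for a time $\rho^{15/8}$.

(c) For $|l|\le2\rho^{-2}$, $M^l$ varies by at most $\frac12\rho^{11/8}$ on each time interval of length $\rho^{15/8}$.

Indeed, the Gaussian tail bound for martingales and the Brownian small ball estimate reduce their complements to polynomially many events of probability at most $C\exp(-\rho^{-1/8}/C)$.

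The controller keeps a current integer $n$, initially $0$. When $\bar z$ reaches $n+0.6$, the integer becomes $n+1$ and the controller resets $D_{n+1}$. When $\bar z$ reaches $n-0.6$, the integer becomes $n-1$ and the controller resets $D_{n-2}$.

A reset is a constant control, applied for the time $\rho^{5/2}$ or until the next change of $n$. It is chosen so that the drift alone, computed with $\chi_3=1$, would carry the difference to a nearest point of $\mathbb Z^{12}$. This is possible because each coordinate of that difference can move at the speed $(1+o(1))\rho^3/\lambda=(1+o(1))\rho^{-5/2}$. Between resets, $u=0$.

Suppose that (a)-(c) hold. By (a), each reset runs for its full time and takes place where $\chi_3=1$. Say that $D_l$ is *in use* while $n\in\{l,l+1\}$. Each period of use begins either at time $0$, when $D_l=0$, or with a reset of $D_l$. The later resets in this period act along $p_l$ and do not change $D_l$. Neither do the constant terms in (4.2).

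During a period of use, $\bar z\in[l-0.6,l+1.6]$, so by (b) the period lasts less than $\rho^{15/8}$. Once the initial reset is over, $D_l$ differs from a lattice point only by an increment of $M^{l+1}-M^l$. By (c), $[D_l]\le\rho^{11/8}$. Finally, if $\bar z-l\in[-0.3,1.3]$, then $D_l$ is in use and its initial reset is over. This proves the first part of (4.5).

Stop the process when $\max_l\chi_2(\bar z-l)[D_l]$ first exceeds $\rho^{11/8}$. Until then, it stays in $O$, and lemma 4.2 shows that the lift of $\vartheta$ is a martingale with volatility at most $C\rho^{3/8}$. By Doob's inequality, this martingale leaves the ball of radius $\varepsilon$ with probability at most $C\rho^{1/4}$. $\square$

### 4.2 Separating the scales

We use an auxiliary state $\xi=(z,P)\in\mathbb R\times E$, with a free drift $\tilde u$ in the unit ball of $E$:
$$dz=dW^0,\qquad dP=\kappa_z\,dB+\tilde u\,dt. \tag{4.6}$$

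**Lemma 4.4.** *There exist closed sets $F_n$, numbers $r_n\in(0,1]$ and points $\xi_n\to0$ with the following properties. The open $r_n$-neighborhoods of the sets $F_n$ are pairwise disjoint and do not contain $0$. Starting from $\xi_n$, some control keeps (4.6) in $F_n$ on $[0,1]$ with probability at least $3/4$.*

*Proof.* Let $\xi^0$ solve (4.1) from $0$, and consider the closed set
$$S^\rho=\{(z,P):[P_l]\le2\varepsilon\text{ for some }l\text{ with }|\bar z-l|\le1/2\}.$$
For $c\in[0,\lambda]^{12}$, write $S^\rho+c$ for its translate by $(0,c)$.

Take $\tilde u=b^\rho$, with the control of lemma 4.3 for $a=0$. By (4.3) and (4.5), the solution starting from $(0,c)$ stays in $S^\rho+c$ with probability tending to one. It also stays within distance $C\rho$ of $\xi^0$.

We claim that $c$ can be chosen so that $\xi^0$ avoids $S^\rho+c$ with probability tending to one. Divide $[0,1]$ into at most $2\rho^{-5/2}$ intervals of length at most $\rho^{5/2}$, and assume (a) and (c). If $\xi^0$ meets $S^\rho+c$ during one of these intervals, then at its left end $[P_l-c/\lambda]\le3\varepsilon$ for some $l$ with $|\bar z-l|\le1$. For an independent, uniformly distributed $c$, this happens in at least one interval with probability at most
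$$C\rho^{-5/2}\varepsilon^{12}=C\rho^{1/2}.$$
The claim follows by Fubini's theorem.

Starting with $r_0=1$, we now choose $S_n=S^\rho+c$ and $\xi_n=(0,c)$ by induction. We take $\rho$ so small that:

- the controlled solution stays within $r_{n-1}$ of $\xi^0$;
- it stays in $S_n$ with probability at least $0.9$;
- $\xi^0$ meets $S_n$ with probability less than $2^{-n-3}$.

Since $S_n$ is closed, we can then choose $r_n\le r_{n-1}/2$ so that $\xi^0$ comes within $3r_n$ of $S_n$ with probability less than $2^{-n-3}$. In particular, $\mathrm{dist}(0,S_n)>3r_n$. The sets
$$F_n=\{\xi\in S_n:\mathrm{dist}(\xi,S_j)\ge2r_j\text{ for all }j<n\}$$
have the required properties, because $0.9-1/8\ge3/4$. $\square$

### 4.3 The counterexample

*Proof of theorem 4.1.* The state is $x=(\xi,z,P)\in(\mathbb R\times E)^2$, and the control is $(\tilde u,u)$. The component $\xi$ solves (4.6), with its own independent Brownian motions.

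Choose scales $\rho_n\le r_n$, to be made small below, with the corresponding $\lambda_n$ and $\varepsilon_n$. Put
$$\delta_n=\mathrm{dist}(\xi,F_n)/r_n,\qquad\theta_n=\min\big(1,(2-2\delta_n)_+\big).$$
The component $(z,P)$ solves
$$dz=dW^0,\qquad dP=\kappa_z\,dB+a\,dB'+\sum_n\theta_n\,b^{\rho_n}(z,P,u)\,dt,$$
where
$$a=\sum_n\theta_n\Big(\alpha^{\rho_n}(z,P)+\frac{\lambda_n}{\rho_n}\min(1,4\delta_n)\Big).$$

The summands are bounded by $C\rho_n$, are $C$-Lipschitz, and vanish outside disjoint open sets. Hence (2.2) holds. Assertion 1 is clear, and assertion 2 follows from the two copies of (4.1).

*Step 1. A test function.* Fix $n$ and omit this index. Choose smooth functions $\pi$ and $k$, with values in $[0,1]$, as follows.

- The function $\pi(\xi)$ equals $1$ for $\delta\le1/4$ and $0$ for $\delta\ge1/2$. Its first and second derivatives are bounded by $C/r$ and $C/r^2$.
- The function $k(v)$ is $\mathbb Z^{12}$-periodic. It equals $0$ for $[v]\le1/20$ and $1$ for $[v]\ge1/10$.

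Let $q$ be a smooth function on the torus that equals $[\vartheta]^2$ for $[\vartheta]\le1/4$ and is at least $1/16$ elsewhere. Define
$$\eta=\pi(\xi)\prod_l\big(1-\chi_1(\bar z-l)k(D_l)\big),\qquad R=\big(q(\vartheta)+\varepsilon^2\big)^{1/2},\qquad\Phi=\eta^{11}R^{-9}.$$
The function $\eta$ vanishes near every point with $(z,P)\notin O$. Thus $\Phi$, extended by zero, belongs to $C_b^2$. We claim that, for all controls,
$$\mathcal L\Phi\le C\rho^{-2}. \tag{4.7}$$

It suffices to work on the support of $\eta$. There $\theta=1$, the dynamics of $(z,P)$ has the form (4.2), and $a\ge\alpha^\rho$. Put $\mu^2=\nu^2+a^2/\lambda^2$. By lemma 4.2, the phase has no drift and has covariance $\mu^2I+m\otimes m$, where
$$|m|\le\mu/5,\qquad\mu\le C/\rho.$$

Constants added to $P$ do not change $\eta$. Neither does the controlled part of $b^\rho$, since only $D_l$ appears in $\eta$ when $\bar z-l\in[0.3,0.7]$. The Brownian motion $B$ enters the relevant differences with coefficients at most $C\rho^{1/2}$. Since $\rho\le r$, we get
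$$|\sigma^*\nabla\eta|\le C/\rho,\qquad|\mathcal L\eta|\le C/\rho^2.$$

Moreover, $\eta$ is locally equal to $1$ unless $\delta\ge1/4$, or $[D_l]\ge1/20$ for some $l$ with $\bar z-l\in[-0.2,1.2]$. In both cases, $\mu\ge a/\lambda\ge1/(4\rho)$. Therefore
$$|\sigma^*\nabla\eta|\le C\mu,\qquad|\mathcal L\eta|\le C\mu^2. \tag{4.8}$$

Where $[\vartheta]\ge1/4$, we have $R\ge1/4$, and (4.8) gives $\mathcal L\Phi\le C\mu^2$. Where $[\vartheta]<1/4$, a direct computation in dimension twelve gives
$$\mathcal L(R^{-9})\le\frac92R^{-11}\big((11-12)\mu^2+10|m|^2\big)\le-2\mu^2R^{-11},$$
and $|\sigma^*\nabla(R^{-9})|\le C\mu R^{-10}$. Together with (4.8), this yields
$$\mathcal L\Phi\le\mu^2\Big(-2(\eta/R)^{11}+C(\eta/R)^{10}+C(\eta/R)^9\Big)\le C\mu^2.$$
This proves (4.7).

*Step 2. The value at the origin.* Define the open sets
$$G_n=\{\Phi_n>(2\varepsilon_n)^{-9}\},\qquad G=\bigcup_nG_n.$$
By lemma 4.4, $\Phi_n(0)=0$. For every $\gamma\in\Theta(0,1,0)$, the constraint (2.3) and (4.7) give
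$$\gamma^2(G_n)\le C\varepsilon_n^9\rho_n^{-2}=C\rho_n^{1/4}.$$
We take the scales so small that $C\sum_n\rho_n^{1/4}\le1/4$. Then $\Lambda(0,0)\ge-1/4$.

*Step 3. The value at nearby points.* We also take $\rho_n$ so small that lemma 4.3, with $a=\alpha^{\rho_n}$, holds with probability at least $3/4$. Start from $x_n=(\xi_n,0,0)$. Use the control of lemma 4.4 for $\xi$, and the control process of lemma 4.3 for $(z,P)$.

As long as $\xi\in F_n$, the component $(z,P)$ solves (4.2) with $a=\alpha^{\rho_n}$. Hence, with probability at least $1/2$, we have $\xi\in F_n$ and (4.5) at time $1$. On this event, $\eta_n=1$ and $R_n\le\sqrt2\,\varepsilon_n$, so the terminal state belongs to $G_n$. Therefore $V(0,x_n)\le-1/2$. Since $x_n\to0$ and $\Lambda\le V$, the proof is complete. $\square$

**Remark 4.5.** The coefficient $a$ is Lipschitz but not smooth. We do not know whether Hörmander's condition, with brackets of arbitrary length, forces continuity when the whole volatility is smooth and uncontrolled.

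## References

[1] F. Abedin, C.E. Gutiérrez, and G. Tralli. Harnack's inequality for a class of non-divergent equations in the Heisenberg group. *Comm. Partial Differential Equations*, 42:1644–1658, 2017.

[2] M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 130:223–233, 2006.

[3] G. Ben Arous, M. Cranston, and W.S. Kendall. Coupling constructions for hypoelliptic diffusions: two examples. In *Stochastic Analysis*, Proc. Sympos. Pure Math. 57, pages 193–212. Amer. Math. Soc., 1995.

[4] B. Bouchard and N. Touzi. Weak dynamic programming principle for viscosity solutions. *SIAM J. Control Optim.*, 49:948–962, 2011.

[5] M. Bramanti and M. Zhu. $L^p$ and Schauder estimates for nonvariational operators structured on Hörmander vector fields with drift. arXiv:1103.5116.

[6] R. Buckdahn, D. Goreac, and M. Quincampoix. Stochastic optimal control and linear programming approach. *Appl. Math. Optim.*, 63:257–276, 2011.

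[7] N. El Karoui and X. Tan. Capacities, measurable selection and dynamic programming. Part II: application in stochastic control problems. arXiv:1310.3364.

[8] C. Fefferman and D.H. Phong. Subelliptic eigenvalue problems. In *Conference on Harmonic Analysis in Honor of Antoni Zygmund*, pages 590–606. Wadsworth, 1983.

[9] F. Ferrari and E. Vecchi. Hölder behavior of viscosity solutions of some fully nonlinear equations in the Heisenberg group. *Topol. Methods Nonlinear Anal.*, 55:227–242, 2020.

[10] A. Goffi. Interior a priori estimates for supersolutions of fully nonlinear subelliptic equations under geometric conditions. arXiv:2305.17122.

[11] D. Goreac and O.S. Serea. Mayer and optimal stopping stochastic control problems with discontinuous cost. *J. Math. Anal. Appl.*, 380:327–342, 2011.

[12] D. Goreac and O.S. Serea. A note on linearization methods and dynamic programming principles for stochastic discontinuous control problems. *Electron. Commun. Probab.*, 17, 2012.

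[13] M. Griffin-Pickering and A.R. Mészáros. Hölder continuity for non-coercive Hamilton-Jacobi equations associated to linear control systems. arXiv:2605.05490.

[14] M. Hairer. On Malliavin's proof of Hörmander's theorem. *Bull. Sci. Math.*, 135:650–666, 2011.

[15] L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.*, 119:147–171, 1967.

[16] Yu.I. Ingster and I.A. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, New York, 2003.

[17] N.V. Krylov. Smoothness of the value function for a controlled diffusion process in a domain. *Math. USSR Izv.*, 34:65–95, 1990.

[18] N.V. Krylov and M.V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. *Math. USSR Izv.*, 16:151–164, 1981.

[19] A. Nagel, E.M. Stein, and S. Wainger. Balls and metrics defined by vector fields. I. Basic properties. *Acta Math.*, 155:103–147, 1985.

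[20] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.
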